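\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\abs}{\operatorname{abs}}
\newcommand{\R}{\mathbb R}
\newcommand{\Dn}{\mathbb D^n_{\geq 0}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\title{Admissible Matrix Measures for Diffusively Coupled Cells: From Orthant-Monotonic to $\ell_p$ Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ofir and Margaliot proved that a matrix measure never increases under nonnegative diagonal damping exactly when its norm is orthant-monotonic. We strengthen this theorem and extend it to $N$ possibly nonidentical cells, each with $n\geq2$ species, subject to diagonal damping and symmetric diagonal diffusion. We ask when negativity of the measure in every cell makes the network contracting in a fixed norm, Hurwitz, or merely nonsingular. For one cell, each of these properties is equivalent to orthant-monotonicity. For $n\geq3$ and $N\geq2$, and for $n=2$ and $N\geq4$, each holds if and only if the norm is a diagonally scaled $\ell_p$ norm. These thresholds are sharp for the Hurwitz and nonsingularity properties. We also settle the cases $n=2$, $N\in\{2,3\}$, apart from the Hurwitz property for three cells, which we show holds for all absolute norms and fails for an orthant-monotonic one.
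\end{abstract}

\begin{center}{\bf MSC classification numbers:} 15A60; 34D20; 46B45.\end{center}

\section{Introduction}

Write~$\Dn$ for the nonnegative diagonal matrices of order~$n$. Consider~$N$ cells with states~$x^k\in\R^n$, whose entries represent~$n$ species, and with dynamics
\be\label{eq:net}
\dot x^k=A_kx^k-D_kx^k+\sum_{l\neq k}W_{kl}(x^l-x^k),\qquad k=1,\dots,N.
\ee
Here~$D_k\in\Dn$ models leakage and~$W_{kl}=W_{lk}\in\Dn$ models diffusion. Stacking the states gives
\[
\dot x=Jx,\qquad J:=\diag(A_1,\dots,A_N)-L,
\]
where~$(Lx)^k:=D_kx^k+\sum_{l\ne k}W_{kl}(x^k-x^l)$. We call any such~$L$ a \emph{coupling}.

Since Turing~\cite{Turing}, it has been known that~$J$ may be unstable when every~$A_k$ is Hurwitz. One way to exclude this is to require that~$\mu(A_k)<0$ for a suitable matrix measure~$\mu$. Wang and Li~\cite{WangLi} called~$\mu$ \emph{admissible} if~$\mu(-D)\le0$ for all~$D\in\Dn$. For such a measure, $\mu(A)<0$ implies that~$A$ is additively $D$-stable, that is, $A-D$ is Hurwitz for all~$D\in\Dn$. This takes care of one cell. It also covers two identical cells joined by diffusion, for which~$J$ is similar to~$\diag(A,A-2W_{12})$.

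Ofir and Margaliot~\cite{OM} proved that the admissible measures are those induced by orthant-monotonic norms. In~\cite{OM2} they studied one such norm, the maximum subset-sum norm
\[
|x|_*:=\max_{S\subseteq\{1,\dots,n\}}\abs\Big(\sum_{i\in S}x_i\Big),
\]
which certifies contraction in some systems where no absolute norm does. One may hope that admissibility also rules out instability when the cells are not identical. The next example shows that it does not.

\begin{Example}\label{exa:two}
Take~$N=2$, no leakage, $W_{12}=\diag(1/2,1/2,0)$, and
\[
A_1=\frac1{12}\begin{bmatrix}1\\-9\\10\end{bmatrix}\begin{bmatrix}1&0&1\end{bmatrix}-\frac{23}{24}I_3,\qquad
A_2=\frac1{6}\begin{bmatrix}5\\-5\\0\end{bmatrix}\begin{bmatrix}0&-1&0\end{bmatrix}-\frac{23}{24}I_3.
\]
The rank-one terms have induced norms~$11/12$ and~$5/6$, both for~$|\cdot|_*$ and for the absolute norm~$\max\{\abs(x_1)+\abs(x_3),\abs(x_2)\}$. Thus~$\mu(A_k)\leq-1/24$ for either norm. Yet~$x^1=(2,-8,10)$ and~$x^2=(4,-6,0)$ form an eigenvector of~$J$ with eigenvalue~$1/24$.
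\end{Example}

This leads us to three properties, each of which implies the next.

\begin{Definition}
A matrix measure~$\mu:\R^{n\times n}\to\R$ is called
\begin{itemize}
\item \emph{$N$-admissible} if there is a matrix measure~$\hat\mu:\R^{nN\times nN}\to\R$ such that~$\hat\mu(J)\le\max_k\mu(A_k)$ for all~$A_1,\dots,A_N$ and all couplings;
\item \emph{$N$-stable} if~$\max_k\mu(A_k)<0$ implies that~$J$ is Hurwitz for all couplings;
\item \emph{$N$-regular} if~$\max_k\mu(A_k)<0$ implies that~$J$ is nonsingular for all couplings.
\end{itemize}
\end{Definition}

If~$\mu$ is not~$N$-regular, then adding a small multiple of~$I_n$ to every~$A_k$ gives a network of contracting cells with a positive real eigenvalue. So~$N$-regularity is the absence of stationary diffusion-driven instabilities.

Several sufficient conditions for stability under diffusion are known. The closest to our work is due to Aminzare and Sontag~\cite{AS}, who proved that contraction in a diagonally scaled~$\ell_p$ norm survives diagonal diffusion. Arcak and Sontag~\cite{ArcakSontag} used Lyapunov functions that are sums of convex functions of single species, and De Leenheer~\cite{DL} treated nonidentical linear cells with an invariant cone. Species-dependent diffusion graphs, which~\eqref{eq:net} allows, appear in~\cite{Shafi}.

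Our concern is necessity, and the results are collected in Table~\ref{tab}. They improve the main theorem of~\cite{OM} in two ways. First, that theorem derives orthant-monotonicity from a bound on~$A-D$ in the \emph{same measure}~$\mu$. We derive it from the assumption that~$\mu(A)<0$ makes every~$A-D$ nonsingular. Second, we treat any number of cells. With three or more species, the instability of Example~\ref{exa:two} occurs for \emph{every} norm other than those in~\cite{AS}. No smoothness or sign symmetry of the norm is assumed.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & $N$-admissible & $N$-stable & $N$-regular\\ \hline
$N=1$ & OM & OM & OM\\ \hline
$n=2$, $N=2$ & $\ell_p$ & OM & OM\\ \hline
$n=2$, $N=3$ & $\ell_p$ & all absolute, not all OM & OM\\ \hline
$n=2$, $N\geq4$ & $\ell_p$ & $\ell_p$ & $\ell_p$\\ \hline
$n\geq3$, $N\geq2$ & $\ell_p$ & $\ell_p$ & $\ell_p$\\ \hline
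\end{tabular}
\caption{The norms with each property. OM means orthant-monotonic, and $\ell_p$ means diagonally scaled $\ell_p$. All entries but one are exact characterizations.}\label{tab}
\end{table}

Throughout, $n\geq2$. Superscripts on states index cells and subscripts index species. We write~$|\cdot|$ for a norm on~$\R^n$, $\|\cdot\|$ for the induced matrix norm, and
\[
\mu(A):=\lim_{h\to0^+}(\|I_n+hA\|-1)/h
\]
for the induced measure. Entrywise absolute value is denoted by~$\abs$, the standard basis by~$e^1,\dots,e^n$, and the spectral abscissa by~$s(A)$.

Section~\ref{sec:pre} collects known facts, Section~\ref{sec:main} contains the results and their proofs, and Section~\ref{sec:con} lists some open questions.

\section{Preliminaries}\label{sec:pre}

\subsection{Three classes of norms}

A norm is \emph{orthant-monotonic} if replacing an entry of a vector by zero never increases its norm~\cite{Gries}. It is \emph{absolute} if~$|x|=|\abs(x)|$ for all~$x$. An absolute norm is nondecreasing in each~$\abs(x_i)$~\cite{BSW}, so it is orthant-monotonic. A \emph{diagonally scaled~$\ell_p$ norm} has the form~$|Qx|_p$, with~$p\in[1,\infty]$ and~$Q$ positive diagonal. We apply the same names to the induced measures.

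We use two results of~\cite{OM}: a measure is admissible if and only if it is orthant-monotonic, and for such a measure~$\mu(A)<0$ forces all diagonal entries of~$A$ to be negative.

The matrix~$I_N\otimes Q$ commutes with every coupling. Hence replacing~$|x|$ by~$|Qx|$ affects neither the three classes nor the three properties. In the proofs of the theorems we therefore assume that
\be\label{eq:normal}
|e^1|=\dots=|e^n|=1.
\ee

\subsection{Matrix measures and subgradients}

Matrix measures are sub-additive and positively homogeneous, and they satisfy~$s(A)\le\mu(A)\le\|A\|$, $\mu(A+cI_n)=\mu(A)+c$, and~$\|e^{tA}\|\le e^{t\mu(A)}$ for~$t\geq0$~\cite{Strom}. We also need the standard description of dissipative operators~\cite{LP}:
\be\label{eq:LP}
\mu(B)\le0\iff |x-hBx|\geq|x|\text{ for all }x\text{ and all }h>0.
\ee

A \emph{subgradient} of the norm at~$x\neq0$ is a vector~$g$ such that~$g^\top x=|x|$ and~$g^\top y\le|y|$ for all~$y$. It satisfies~$g^\top Ax\le\mu(A)|x|$. If the norm is orthant-monotonic, then taking~$y=x-x_ie^i$ gives~$g_ix_i\geq0$. A norm on~$\R^2$ is differentiable outside countably many rays, and its gradient is bounded and continuous on the set where it exists.

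\section{Main results}\label{sec:main}

\subsection{Characterization of $N$-admissible matrix measures}

Our first result shows that, outside two exceptional cases, the weakest of the three properties already determines the class of norms.

\begin{Theorem}\label{thm:main}
Let~$\mu:\R^{n\times n}\to\R$ be a matrix measure, and let~$(n,N)\notin\{(2,2),(2,3)\}$. These statements are equivalent:
\begin{enumerate}
\item $\mu$ is orthant-monotonic (if~$N=1$), or is induced by a diagonally scaled~$\ell_p$ norm (if~$N\geq2$);
\item $\mu$ is~$N$-admissible;
\item $\mu$ is~$N$-stable;
\item $\mu$ is~$N$-regular.
\end{enumerate}
\end{Theorem}

The proof requires some auxiliary results. The first uses a rank-one construction familiar from the theory of stability radii~\cite{HP}.

\begin{Lemma}\label{lem:rank}
If~$|u+w|<|u|$, then there is a matrix~$A$ with~$\mu(A)<0$ and~$Au=w$.
\end{Lemma}
\begin{IEEEproof}
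Let~$g$ be a subgradient at~$u$, and set~$A:=(u+w)g^\top/|u|-I_n$. Then~$Au=w$ and~$\mu(A)\le|u+w|/|u|-1$.
\end{IEEEproof}

It follows that, in any norm, $\mu(-D)$ is exactly the worst growth rate that the damping~$D$ can induce in a contracting system.

\begin{Proposition}\label{prop:exact}
Fix a matrix measure~$\mu$ and~$B\in\R^{n\times n}$. Every real~$\gamma<\mu(B)$ is an eigenvalue of~$A+B$ for some~$A$ with~$\mu(A)<0$. In particular, $\sup_{\mu(A)<0}s(A+B)=\mu(B)$.
\end{Proposition}
\begin{IEEEproof}
By~\eqref{eq:LP}, there are~$u$ and~$h>0$ with~$|u+h(\gamma I_n-B)u|<|u|$. Dividing the matrix in Lemma~\ref{lem:rank} by~$h$ gives~$\mu(A)<0$ and~$(A+B)u=\gamma u$. The bound~$s(A+B)\le\mu(A)+\mu(B)$ completes the proof.
\end{IEEEproof}

The next lemma rests on the fact that fast diffusion can carry any flux between two nearly equal concentrations. Fix~$x^1,\dots,x^N\in\R^n$. For each species~$i$, choose some disjoint pairs of cells~$\{k,l\}$ with~$x^k_i=x^l_i$. We call~$z\in\R^{nN}$ an \emph{exchange} at~$x$ if, for some such choice, $z^k_i=-z^l_i$ on the chosen pairs and all other entries of~$z$ vanish.

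\begin{Lemma}\label{lem:exch}
Suppose that~$z$ is an exchange at~$x$, and that~$|x^k+z^k|<|x^k|$ for all~$k$. Then~$J$ is singular for some coupling without leakage and some~$A_k$ with~$\mu(A_k)<0$.
\end{Lemma}
\begin{IEEEproof}
Let the~$i$th diagonal entry of~$W_{kl}$ be~$1/(2h)$ if~$\{k,l\}$ is chosen for species~$i$, and zero otherwise. Then~$y:=x+hz$ satisfies~$Ly=z$. For small~$h>0$ we have~$|y^k+z^k|<|y^k|$ for all~$k$. Lemma~\ref{lem:rank} gives~$A_k$ with~$A_ky^k=z^k$, so~$Jy=0$.
\end{IEEEproof}

\begin{Lemma}\label{lem:circle}
Let~$E$ be a two-dimensional normed space, and let~$\psi:E\to\R$ be convex. Suppose that~$|a-z|<|a|$ implies~$\psi(a+z)\geq\psi(a)$. Then~$\psi(a)$ depends only on~$|a|$.
\end{Lemma}
\begin{IEEEproof}
Let~$a(t)$ be a Lipschitz parametrization of a circle~$\{|a|=r\}$, with~$r>0$. The function~$\psi(a(t))$ is Lipschitz. If it is not constant, then it has a nonzero derivative at some~$t$ at which~$\dot a(t)$ exists. Write~$a=a(t)$. For one of the directions~$\tau=\pm\dot a(t)$, the one-sided directional derivative~$\psi'(a;\tau)$ is negative. The norm has directional derivative zero at~$a$ along both~$\tau$ and~$-\tau$.

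Set~$z:=\tau+\varepsilon a$ with~$\varepsilon>0$ small. Then~$\psi'(a;z)<0$ by continuity, and the derivative of the norm along~$-z$ is~$-\varepsilon r$ by homogeneity. A small positive multiple of~$z$ thus contradicts the hypothesis.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
The implications 2)$\implies$3)$\implies$4) are immediate.

\noindent 1)$\implies$2): For~$N=1$, take~$\hat\mu=\mu$, which is admissible by~\cite{OM}. For~$N\geq2$ the argument is essentially that of~\cite{AS}, and it applies to all~$(n,N)$. Let~$|x|=|Qx|_p$, and let~$\hat\mu$ be induced by~$|(I_N\otimes Q)x|_p$. Then~$\hat\mu(\diag(A_1,\dots,A_N))=\max_k\mu(A_k)$. For small~$h>0$, the matrix~$I-hL$ is symmetric and nonnegative with row sums at most one, so its~$\ell_p$ norm is at most one. It commutes with~$I_N\otimes Q$, so~$\hat\mu(-L)\le0$. Now use sub-additivity.

\noindent 4)$\implies$1) for~$N=1$: Proposition~\ref{prop:exact}, with~$B=-D$ and~$\gamma=0$, shows that~$\mu(-D)\le0$ for all~$D\in\Dn$. Thus~$\mu$ is admissible, and hence orthant-monotonic.

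For the remaining cases, note that~$N$-regularity implies~$N'$-regularity for all~$N'<N$, as one can add isolated cells with~$A_k=-I_n$.

\noindent 4)$\implies$1) for~$n\geq3$, $N\geq2$: Fix~$i\ne j$ and a vector~$y$ with~$y_i=y_j=0$. Let~$E$ be the span of~$e^i$ and~$e^j$. For~$a,z\in E$, the pair~$(z,-z)$ is an exchange at~$(a+y,a)$. By Lemma~\ref{lem:exch}, the function~$\psi(a):=|a+y|$ satisfies the hypothesis of Lemma~\ref{lem:circle}. Therefore
\be\label{eq:indep}
|x|\text{ depends on }(x_i,x_j)\text{ only through }|x_ie^i+x_je^j|.
\ee

By~\eqref{eq:normal} and~\eqref{eq:indep}, if~$x_j=0$ then we may change the sign of~$x_i$, or move~$x_i$ to position~$j$, without changing~$|x|$. Since~$n\geq3$, a vector with two nonzero entries always has such a free position. Hence there is a symmetric function~$F$ on~$[0,\infty)^2$ such that
\[
|\alpha e^i+\beta e^j|=F(\abs(\alpha),\abs(\beta))\quad\text{for all }i\neq j.
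\]
It is continuous, positively homogeneous and nondecreasing, and~$F(\alpha,0)=\alpha$. By~\eqref{eq:indep}, the norm of any vector is obtained by merging its entries two at a time using~$F$, in any order. In particular, $F$ is associative.

We finish with an argument of Bohnenblust~\cite{Boh}. Let~$a_m$ be the result of merging~$m$ ones. Then~$F(a_m,a_l)=a_{m+l}$ and~$a_{ml}=a_ma_l$. The sequence is nondecreasing and~$a_2\le2$, so~$a_m=m^{1/p}$ for some~$p\in[1,\infty]$. If~$p=\infty$, then~$F(1,1)=1$ and~$F=\max$. Otherwise~$F(m^{1/p},l^{1/p})=(m+l)^{1/p}$, and homogeneity and continuity give~$F(\alpha,\beta)=(\alpha^p+\beta^p)^{1/p}$. Thus~$|\cdot|=|\cdot|_p$.

\noindent 4)$\implies$1) for~$n=2$, $N\geq4$: The norm is orthant-monotonic by the case~$N=1$. Consider the corners of a rectangle,
\[
x^1=(a,b),\quad x^2=(a,b'),\quad x^3=(a',b'),\quad x^4=(a',b),
\]
and suppose that the norm has gradients~$g^1,\dots,g^4$ at these points. For any~$\alpha\in\R^4$, the vectors
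\[
z^1=(\alpha_1,\alpha_4),\quad z^2=(-\alpha_1,\alpha_2),\quad z^3=(\alpha_3,-\alpha_2),\quad z^4=(-\alpha_3,-\alpha_4)
\]
form an exchange. By Lemma~\ref{lem:exch}, the four numbers~$(g^k)^\top z^k$ cannot all be negative. The linear map from~$\alpha$ to these numbers therefore has determinant zero, that is,
\be\label{eq:rect}
g^1_1g^2_2g^3_1g^4_2=g^1_2g^2_1g^3_2g^4_1.
\ee
(In utility theory, an identity of this form is known as the corresponding tradeoffs condition~\cite{KR}.)

Let~$\varphi(t):=|(t,1)|$. Let~$\mathcal T$ be the set of~$t\ne0$ for which the norm has a gradient~$g(t)$ at~$(t,1)$. Its complement is countable. On~$\mathcal T$ we have~$g_1=\varphi'$ and~$\varphi=tg_1+g_2$. For~$t>0$ both~$g_1$ and~$g_2$ are nonnegative, $g_1$ is nondecreasing, and~$g_2$ is nonincreasing. Taking~$(a,a',b,b')=(t,rt,1,t/t')$ in~\eqref{eq:rect} yields
\be\label{eq:rect2}
g_1(t)\,g_2(rt)\,g_2(t')\,g_1(rt')=g_2(t)\,g_1(rt)\,g_1(t')\,g_2(rt')
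\ee
whenever~$r>0$ and~$t,t',rt,rt'\in\mathcal T$.

We claim that~$g_1g_2$ vanishes either everywhere or nowhere on~$\mathcal T$. Suppose that~$g_1(t)g_2(t)\ne0$ and~$g_1(t')=0$, so that~$g_2(t')\neq0$. Choose~$r>1$ close to one such that~$rt\in\mathcal T$, $g_2(rt)\neq0$, and~$r^jt'\in\mathcal T$ for all~$j\geq1$. By~\eqref{eq:rect2} and induction, $g_1(r^jt')=0$ for all~$j$. Then~$g_2(r^jt')=\varphi(r^jt')\to\infty$, which is impossible. If instead~$g_2(t')=0$, the same argument with~$r<1$ makes~$g_1(r^jt')=\varphi(r^jt')/(r^jt')$ unbounded. This proves the claim.

Suppose that~$g_1g_2\equiv0$. On~$t>0$, monotonicity shows that~$\varphi$ is first constant and then proportional to~$t$, so~\eqref{eq:normal} gives~$\varphi(t)=\max\{1,t\}$. The case~$t<0$ is symmetric, so the norm is~$\ell_\infty$.

Otherwise, let~$m:=g_1/g_2$. By~\eqref{eq:rect2}, the ratio~$m(rt)/m(t)$ depends only on~$r$. It is multiplicative and nondecreasing in~$r$, so it equals~$r^{p-1}$ for some~$p\in[1,\infty)$. Thus~$m(t)=\pm c_\pm\abs(t)^{p-1}$ for~$\pm t>0$, with~$c_\pm>0$. Integrating~$\varphi'/\varphi=m/(1+tm)$ gives~$\varphi(t)=(1+c_\pm\abs(t)^p)^{1/p}$. Letting~$t\to\pm\infty$ and using~\eqref{eq:normal} gives~$c_\pm=1$, so the norm is~$\ell_p$.
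\end{IEEEproof}

\begin{Remark}
For~$N=1$, Theorem~\ref{thm:main} says that~$\mu(A)<0$ is a valid test for additive $D$-stability only if~$\mu$ is orthant-monotonic. Allowing the stability of~$A-D$ to be certified by a different norm for each~$D$ does not enlarge the class.
\end{Remark}

\subsection{Two species in two or three cells}

We now turn to the two excluded cases, in which the three properties no longer coincide.

\begin{Theorem}\label{thm:plane}
Let~$\mu:\R^{2\times2}\to\R$ be a matrix measure, and let~$N\in\{2,3\}$.
\begin{enumerate}
\item $\mu$ is~$N$-admissible if and only if it is induced by a diagonally scaled~$\ell_p$ norm.
\item $\mu$ is~$N$-regular if and only if it is orthant-monotonic.
\item $\mu$ is~$2$-stable if and only if it is orthant-monotonic.
\item If~$\mu$ is absolute, then it is~$3$-stable.
\end{enumerate}
\end{Theorem}

\begin{IEEEproof}
Each property implies~$1$-regularity, and thus orthant-monotonicity. The ``if'' part of~1) was proved above. Four implications remain.

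\noindent\emph{Proof of 1).} Let~$\nu(u,v)$ be the value at~$(u,v)$, or at~$(u,v,0)$ if~$N=3$, of the norm that induces~$\hat\mu$. Suppose that~$|a-z|<|a|$. Take~$A_1$ from Lemma~\ref{lem:rank} with~$A_1a=-z$, and let~$L$ and the other~$A_k$ vanish. Then~$\hat\mu(J)\leq0$, and~\eqref{eq:LP} gives~$\nu(a+z,v)\geq\nu(a,v)$. Applying Lemma~\ref{lem:circle} in each cell shows that~$\nu(u,v)=\Phi(|u|,|v|)$, where~$\Phi(\alpha,\beta):=\nu(\alpha e^1,\beta e^1)$ is an absolute norm.

Next let~$u_1=v_1$ and~$\varepsilon\in\R$. Let~$W_{12}=\diag(1/(2h),0)$ be the only nonzero matrix in~\eqref{eq:net}, and apply~\eqref{eq:LP} to~$I-J$ at~$(u+h\varepsilon e^1,v-h\varepsilon e^1)$. Letting~$h\to0^+$ gives
\be\label{eq:min}
\Phi(|u+\varepsilon e^1|,|v-\varepsilon e^1|)\geq\Phi(|u|,|v|).
\ee
So the derivative of the left-hand side at~$\varepsilon=0$ vanishes whenever it exists.

For each~$r>1$ there are exactly two vectors~$(1,b)$ of norm~$r$. Call~$r$ generic if the norm is differentiable at both of them and~$\Phi$ is differentiable at~$(r,1)$. Only countably many~$r$ are not generic. Taking~$u=(1,b)$ of generic norm~$r$ and~$v=e^1$ in~\eqref{eq:min} yields
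\[
\partial_1\Phi(r,1)\,\partial_1|u|=\partial_2\Phi(r,1).
\]
The gradient of~$\Phi$ is nonzero, so~$\partial_1\Phi(r,1)\neq0$. Hence~$\partial_1|u|=\eta(r)$, where~$\eta(r):=\partial_2\Phi(r,1)/\partial_1\Phi(r,1)$ is nonnegative and nonincreasing.

If~$r$, $r'$ and~$rr'$ are generic, then~\eqref{eq:min} with~$u_1=v_1=1$, $|u|=rr'$ and~$|v|=r'$ gives~$\eta(rr')=\eta(r)\eta(r')$. The right-continuous version of~$\eta$ satisfies this for all~$r,r'>1$. Thus, outside a countable set, either~$\eta(r)=r^{1-p}$ for some~$p\in[1,\infty)$, or~$\eta=0$.

Let~$\varphi(t):=|(t,\pm1)|$ for~$t\geq0$. Then~$\varphi(0)=1$, $\varphi(t)\geq t$, and~$\varphi'=\eta(\varphi/t)$ almost everywhere on~$\{\varphi>t\}$. In the first case~$\varphi^p-t^p\equiv1$. In the second case~$\varphi=1$ on~$[0,1]$, and the triangle inequality gives~$\varphi(t)=t$ for~$t\geq1$. So the norm is~$\ell_p$ or~$\ell_\infty$.

\noindent\emph{Proof of 2).} Let~$\mu$ be orthant-monotonic, let~$\mu(A_k)<0$, and suppose that~$Jx=0$ with~$x\neq0$. For each cell with~$x^k\neq0$, choose a subgradient~$g^k$ at~$x^k$. Then
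\be\label{eq:inward}
(g^k)^\top A_kx^k<0.
\ee
Since~$g^k_ix^k_i\geq0$, there are signs~$\sigma^k_i$ for which~$\xi^k_i:=\sigma^k_ix^k_i$ and~$\gamma^k_i:=\sigma^k_ig^k_i$ are nonnegative. If~$\sigma^k=\sigma^l$, then~$0\le\gamma^k\cdot\xi^l\le|x^l|=\gamma^l\cdot\xi^l$, so
\be\label{eq:dets}
\det[\gamma^k\ \gamma^l]\det[\xi^k\ \xi^l]=(\gamma^k\cdot\xi^k)(\gamma^l\cdot\xi^l)-(\gamma^k\cdot\xi^l)(\gamma^l\cdot\xi^k)\geq0.
\ee
Replace each~$\gamma^k$ by~$(\gamma^k_1+\varepsilon\gamma^k_2,\gamma^k_2+\varepsilon\gamma^k_1)$, and change~$g^k$ accordingly. For small~$\varepsilon>0$ this keeps~\eqref{eq:inward} and~\eqref{eq:dets}, and makes every~$\gamma^k_i$ positive.

On the nonzero cells, draw an arc~$k\to l$ with label~$i$ and length~$\ln(\gamma^k_i/\gamma^l_i)$ whenever~$\sigma^k_i=\sigma^l_i$ and~$\xi^k_i>\xi^l_i$. The two arcs of a $2$-cycle have different labels, so its length is nonnegative by~\eqref{eq:dets}. A $3$-cycle has two consecutive arcs with the same label, and merging them gives a $2$-cycle of equal length. As~$N\le3$, there is no negative cycle. Shortest-path distances then provide~$\kappa_k>0$ such that~$\ln\kappa_l-\ln\kappa_k$ is at most the length of each arc~$k\to l$. In other words, $\kappa_k\gamma^k_i\geq\kappa_l\gamma^l_i$ on every arc with label~$i$.

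Set~$y^k:=\kappa_kg^k$ if~$x^k\ne0$, and~$y^k:=0$ otherwise. Then~$y^k_ix^k_i\geq0$ and~$(y^k_i-y^l_i)(x^k_i-x^l_i)\geq0$ for all~$i,k,l$, so~$y^\top Lx\geq0$. But~$y^\top Lx=\sum_k(y^k)^\top A_kx^k<0$ by~\eqref{eq:inward}, a contradiction.

\noindent\emph{Proof of 3).} Let~$\mu$ be orthant-monotonic and~$\mu(A_k)<0$. By admissibility, we may absorb the leakage into~$A_1$ and~$A_2$. We may also assume that~$W_{12}=\diag(\delta_1,\delta_2)$ with~$\delta_1,\delta_2>0$. Indeed, an eigenvalue in the closed right half-plane can be moved into the open one by a small shift of both~$A_k$, and it then stays there under small changes of~$W_{12}$. Write
\[
A_k=\begin{bmatrix}-a_k&b_k\\c_k&-d_k\end{bmatrix},\qquad T_k:=a_k+d_k,\qquad\omega_k:=\sqrt{\det A_k},
\]
where~$a_k,d_k,\omega_k>0$. We proceed in three steps.

\emph{Step 1: the off-diagonal entries.} The off-diagonal entries of~$e^{tA_k}$ are~$b_ky(t)$ and~$c_ky(t)$, where
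\[
\ddot y+T_k\dot y+\omega_k^2y=0,\qquad y(0)=0,\quad\dot y(0)=1.
\]
They lie in~$[-1,1]$, by~\eqref{eq:normal}, orthant-monotonicity and~$\|e^{tA_k}\|\le1$. Let~$t_*$ be the first zero of~$\dot y$, which exists as~$y(t)\to0$. On~$[0,t_*]$, the function~$\rho:=(\dot y^2+\omega_k^2y^2)^{1/2}$ satisfies~$\dot\rho=-T_k\dot y^2/\rho\geq-T_k\dot y$. Integrating gives~$(\omega_k+T_k)y(t_*)\geq1$, so
\be\label{eq:entries}
\abs(b_k),\ \abs(c_k)\le T_k+\omega_k.
\ee

\emph{Step 2: the determinant of the sum.} We have
\[
\det(A_1+A_2)=\omega_1^2+\omega_2^2+a_1d_2+a_2d_1-b_1c_2-b_2c_1.
\]
By~\eqref{eq:entries}, the larger of~$-b_1c_2$ and~$-b_2c_1$ is at most~$(T_1+\omega_1)(T_2+\omega_2)$. If the smaller one is positive, then~$b_1c_1$ and~$b_2c_2$ have the same sign, and it is at most~$\sqrt{b_1c_1b_2c_2}$. Since~$-\omega_k^2\le b_kc_k\le a_kd_k$, the smaller one is in all cases at most~$\omega_1\omega_2+a_1a_2+d_1d_2$. Therefore
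\be\label{eq:sum}
\det(A_1+A_2)\le(\omega_1+\omega_2)^2+2T_1T_2+Z,\qquad Z:=T_2\omega_1+T_1\omega_2.
\ee

\emph{Step 3: the Hurwitz determinant.} Define
\begin{align*}
\delta&:=\delta_1+\delta_2,& P&:=\delta_1\delta_2,& T&:=T_1+T_2,& S&:=T+2\delta,\\
\tau_k&:=T_k+\delta,& G_k&:=a_k\delta_2+d_k\delta_1,& Y&:=T_1T_2+\delta T,& K&:=T_1G_2+T_2G_1+2PT.
\end{align*}
These satisfy
\be\label{eq:easy}
4P\le\delta^2,\qquad PT_k/\delta\le G_k\le\delta T_k,\qquad Y^2\geq\delta^2T^2+2\delta TT_1T_2\geq2\delta ST_1T_2.
\ee
Let~$q_k:=\lambda^2+T_k\lambda+\omega_k^2$. The characteristic polynomial of~$J$ is affine in each~$\delta_i$, and equals
\[
q_1q_2+(\delta\lambda+G_1)q_2+(\delta\lambda+G_2)q_1+P\det(2\lambda I_2-A_1-A_2).
\]
Writing it as~$\lambda^4+S\lambda^3+\chi_2\lambda^2+\chi_1\lambda+\chi_0$, we find
\begin{align*}
\chi_2&=\omega_1^2+\omega_2^2+Y+G_1+G_2+4P,\\
\chi_1&=\tau_2\omega_1^2+\tau_1\omega_2^2+K,\\
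\chi_0&=\omega_1^2\omega_2^2+G_2\omega_1^2+G_1\omega_2^2+P\det(A_1+A_2).
\end{align*}
Clearly~$S,\chi_2,\chi_1>0$. Also~$\chi_0>0$, since it is positive at~$W_{12}=0$ and never vanishes, by part~2). By the Routh--Hurwitz criterion, it suffices to prove that~$H:=\chi_1(S\chi_2-\chi_1)-S^2\chi_0$ is positive.

Let~$K':=S(Y+G_1+G_2+4P)-K$. Since~$S=\tau_1+\tau_2$, we have~$S\chi_2-\chi_1=\tau_1\omega_1^2+\tau_2\omega_2^2+K'$, and
\be\label{eq:H}
H=\tau_1\tau_2(\omega_1^2-\omega_2^2)^2+C_1\omega_1^2+C_2\omega_2^2+KK'-S^2P\det(A_1+A_2).
\ee
Here
\begin{align*}
C_1&:=\tau_2K'+\tau_1K-S^2G_2\\
&=2S^2P+\tau_2SY+4\delta P(T_2-T_1)+G_1(\tau_2S+T_1T_2-T_2^2)\\
&\quad-G_2(2T_1T_2+3\delta T_1+\delta T_2+2\delta^2),
\end{align*}
and~$C_2$ is obtained by interchanging the cells. The term with~$G_1$ is nonnegative. Moreover, $4\delta P(T_2-T_1)\geq-\delta^3T_1$, $G_2\le\delta T_2$, and
\[
\delta SY\geq\delta T_1T_2^2+\delta^2(T_1^2+4T_1T_2+T_2^2)+2\delta^3T.
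\]
Together with~$SY\geq2\delta T_1T_2$ and~$Y\geq\delta T$, this gives
\[
C_1\geq2S^2P+T_2SY-\delta T_1T_2^2+\delta^2T_1(T+\delta)\geq2S^2P+\tfrac12\delta S(TT_2+\delta T_1).
\]
Next, $K\geq2PY/\delta$ and~$K'\geq S(Y+2P)$. By~\eqref{eq:easy} we have~$2Y^2\geq\delta^2T^2+2\delta ST_1T_2$, so
\[
KK'\geq S(\delta PT^2+2SPT_1T_2+4P^2T).
\]
Substituting these bounds and~\eqref{eq:sum} in~\eqref{eq:H} yields
\begin{align*}
H/S&\geq SP(\omega_1-\omega_2)^2+\tfrac12\delta T(T_2\omega_1^2+T_1\omega_2^2)+\tfrac12\delta^2(T_1\omega_1^2+T_2\omega_2^2)\\
&\quad+\delta PT^2+4P^2T-SPZ.
\end{align*}
Finally, split the last term as
\[
SPZ=PT(T_2\omega_1+T_1\omega_2)+2\delta P(T_1\omega_1+T_2\omega_2)+2\delta P(T_2-T_1)(\omega_1-\omega_2).
\]
Bound its three parts using, in turn,
\begin{gather*}
P\omega_k\le\tfrac12\delta\omega_k^2+\tfrac18\delta P,\qquad2\delta P\omega_k\le\tfrac12\delta^2\omega_k^2+2P^2,\\
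(T_2-T_1)(\omega_1-\omega_2)\le(\omega_1-\omega_2)^2+\tfrac14T^2,
\end{gather*}
where the first inequality uses~$4P\le\delta^2$. We obtain~$H/S\geq\frac38\delta PT^2+2P^2T>0$.

\noindent\emph{Proof of 4).} Let~$\mu$ be absolute, let~$\mu(A_k)<0$, and suppose that~$Jx=\lambda x$ with~$x\ne0$ complex and~$\operatorname{Re}\lambda\geq0$. Put~$\xi:=\abs(x)$. Let~$t_k$ be the cosine of the angle between the complex numbers~$x^k_1$ and~$x^k_2$, with~$t_k:=0$ if one of them vanishes. Let~$B_k$ be~$A_k$ with its off-diagonal entries multiplied by~$t_k$. This is a convex combination of~$A_k$ and its conjugate by the isometry~$\diag(1,-1)$, so~$\mu(B_k)<0$.

If~$\xi^k_i>0$, multiply the corresponding row of~$Jx=\lambda x$ by~$\bar x^k_i/\xi^k_i$ and take real parts. This gives~$(B_k\xi^k)_i\geq(L\xi)^k_i$. If~$\xi^k_i=0$, then~$(B_k\xi^k)_i=0$. In that case, delete the links of cell~$k$ for species~$i$, and add their weights to the leakage at the other endpoints. This makes~$(L\xi)^k_i=0$, and does not change~$L\xi$ where~$\xi$ is positive. Now increase the leakage at the positive entries until~$B_k\xi^k=(L\xi)^k$ for all~$k$. The resulting network is singular, contradicting part~2).
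\end{IEEEproof}

Part~4) does not extend to all orthant-monotonic norms, because three cells can produce an oscillatory instability.

\begin{Example}
On~$\R^2$ we have~$|x|_*=\max\{\abs(x_1),\abs(x_2),\abs(x_1+x_2)\}$. Let
\[
A_1=\begin{bmatrix}-1&0\\1&0\end{bmatrix},\qquad A_2=0,\qquad A_3=\begin{bmatrix}-1&-1\\0&0\end{bmatrix}.
\]
Each~$I_2+A_k$ has induced norm at most one, so~$\mu_*(A_k)\le0$. Take~$W_{13}=\diag(1,0)$, $W_{12}=W_{23}=\diag(0,w)$, and no leakage. The characteristic polynomial of~$J$ is
\[
\lambda\big[(\lambda+1)(\lambda+3)\,\lambda(\lambda+w)(\lambda+3w)+w^2\big].
\]
Put~$\lambda=w^{2/3}\zeta$. As~$w\to0^+$, the bracket divided by~$w^2$ tends to~$3\zeta^3+1$, locally uniformly in~$\zeta$. So~$J$ has eigenvalues with positive real part for small~$w>0$. They persist when every~$A_k$ is replaced by~$A_k-\varepsilon I_2$ with~$\varepsilon>0$ small. Thus~$\mu_*$ is~$3$-regular, but not~$3$-stable.
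\end{Example}

\subsection{A consequence for nonlinear systems}

Identical nonlinear cells have different Jacobians when their states differ. For three or more species, the contraction theorem of~\cite{AS} therefore extends to no other norm.

\begin{Corollary}
Let~$n\geq3$, and suppose that~$\mu$ is not induced by a diagonally scaled~$\ell_p$ norm. Then there are a smooth~$f:\R^n\to\R^n$ with~$\sup_x\mu(f'(x))<0$ and a positive diagonal matrix~$W$ such that the Jacobian of
\[
\dot x=f(x)+W(z-x)+u,\qquad\dot z=f(z)+W(x-z)+v
\]
has an eigenvalue with positive real part at some point. In particular, the coupled system is not contracting in any norm, and it has an unstable equilibrium for some constant inputs~$u,v$.
\end{Corollary}

\begin{IEEEproof}
For~$n\geq3$, the proof of Theorem~\ref{thm:main} uses only Lemma~\ref{lem:exch} with two cells. It thus provides a singular two-cell network without leakage and with~$\mu(A_k)<0$. After a small shift of the~$A_k$ and a small change of~$W=W_{12}$, we have~$s(J)>0$ with~$W$ positive diagonal.

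Let~$\theta:\R\to[0,1]$ be smooth, equal to one on~$(-\infty,0]$ and to zero on~$[1,\infty)$. Set
\[
f(x):=A_2x+\theta(\varepsilon\ln|x|_2)(A_1-A_2)x,\qquad f(0):=0.
\]
Uniformly in~$x$, the matrix~$f'(x)$ is within~$O(\varepsilon)$ of a convex combination of~$A_1$ and~$A_2$. Hence~$\sup_x\mu(f'(x))<0$ for small~$\varepsilon>0$. At~$(0,z)$, with~$|z|$ large, the Jacobian of the coupled system is~$J$. Choosing~$u:=-Wz$ and~$v:=Wz-f(z)$ makes this point an equilibrium.
\end{IEEEproof}

\section{Conclusion}\label{sec:con}

Orthant-monotonicity is exactly what is needed to protect one contracting cell against diagonal damping, even if only nonsingularity is required. Under diffusion between nonidentical cells, the class shrinks to the diagonally scaled~$\ell_p$ norms. For contraction in a fixed network norm this happens at two cells. For stability and nonsingularity it happens at two cells if~$n\geq3$, and at four cells if~$n=2$.

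Two questions remain open. First, we have not characterized the~$3$-stable measures on~$\R^{2\times2}$. They include the absolute measures and form a proper subset of the orthant-monotonic ones. Second, our four-cell construction for~$n=2$ uses different diffusion matrices on different links. It would be interesting to know which norms on~$\R^2$ are safe when all the~$W_{kl}$ are multiples of one diagonal matrix.

\end{document}
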